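# Macroscopic Models for Weakly Driven Networks of Noisy Oscillators, with Errors Uniform in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macroscopic models of biological oscillators are usually derived for all-to-all coupling and then applied to tissues in which each cell has a limited number of neighbors. We prove a macroscopic reduction in which the degree and the noise may stay fixed as the network grows. We consider noisy Kuramoto oscillators with symmetric attractive coupling, started from a synchronized local equilibrium, with weak frequency differences and weak slow forcing of size $\varepsilon$. If all oscillators have the same total coupling, then at every coupling strength above the mean-field threshold all Daido order parameters follow an explicit phase equation for times of order $1/\varepsilon$, provided its solution varies slowly. The time-averaged mean square error is controlled by $\varepsilon$, a finite-size term and a spectral quantity. The last is of order $1/d$ on expanders and three-dimensional lattices of degree $d$, whatever their size. A second theorem covers irregular networks at strong coupling. Both rest on an inequality that bounds the error of a moment closure by relative entropy.

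---

Rhythmic tissues such as the suprachiasmatic nucleus are commonly modeled through a few collective variables. For a population of phases these are the Daido order parameters $Z_m=N^{-1}\sum_j e^{im\phi_j}$, and a closed model is obtained by expressing them through $Z_1$. The Ott–Antonsen ansatz [1] sets $|Z_m|=|Z_1|^m$. Hannay, Forger and Booth [2] found that circadian recordings are better described by $|Z_m|=|Z_1|^{m^2}$, and built a macroscopic model on this $m^2$ ansatz. Their model is derived for all-to-all coupling. For other networks they linearize about synchrony and estimate the spread of phases from the Laplacian spectrum.

This leaves open whether a large noisy network obeys a macroscopic model at all. At fixed degree and fixed noise, a positive fraction of the oscillators is always far from the mean phase, where the linearization fails. Meanwhile the response to weak forcing is slow, and so is the spread of phase information across a tissue. Standard error estimates grow exponentially on the microscopic time scale, and say nothing by the time these processes take place.

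The rigorous derivations known to us avoid this regime. The coupling is taken to be all-to-all [3, 4], or the degree diverges and the time is at most logarithmic in it [5], or the graph approaches the complete graph in cut norm [6], or the noise vanishes as the system grows [7]. Order at fixed degree and noise is known on lattices of dimension at least three [8, 9], but these results concern equilibrium.

Here we treat the driven dynamics, for weak drives and well-prepared initial states. Our constants do not depend on the size, the degree or the spectral gap of the network.

## Results

We measure time in units of the inverse noise strength and work in a rotating frame. The model is

$$
d\phi_j=\big[b_j(\phi)+F_j\big]dt+\sqrt2\,dW_j,\qquad b_j(\phi)=\sum_kJ_{jk}\sin(\phi_k-\phi_j), \tag{1}
$$

for $j=1,\dots,N$, with independent Brownian motions $W_j$. The couplings satisfy $J_{jk}=J_{kj}\ge0$ and $J_{jj}=0$, and define a connected network. The smooth drive $F_j$ contains the natural frequency and the forcing. It generally breaks detailed balance.

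Write $z_j=e^{i\phi_j}$ and, for $h\ge0$,

$$
U(\phi)=\sum_{j<k}J_{jk}\big(1-\cos(\phi_k-\phi_j)\big),\qquad \mu_h\propto e^{-U+h\sum_j\cos\phi_j}. \tag{2}
$$

Then $\mu=\mu_0$ is the steady state without drive, and $\mu_h$ is the steady state under a common cue of strength $h$. Relative entropy is denoted by $H(\cdot|\cdot)$.

### Closure from Entropy

The mean of the coupling term in (1) involves pairs of oscillators. A macroscopic model must replace it by averages over single oscillators. We first bound the error of this replacement, for any phase distribution and any coupling strength.

Add a node $0$ with $z_0=1$ and $J_{0j}=h$. Let $z$ and $z'$ be independent, with laws $\nu$ and $\nu'$. For $\zeta\in\{1,-i\}$ put

$$
c^\pm_{jk}=\tfrac12E\big[\overline{(z_j\pm\zeta z_j')}\,(z_k\pm\zeta z_k')\big],\qquad q_{jk}=\sum_\pm\big(|c_{jk}^\pm|-\operatorname{Re}c_{jk}^\pm\big).
$$

**Theorem 1.** *For all $h\ge0$ and all laws $\nu,\nu'$,*

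$$
\sum_{0\le j<k}J_{jk}\,q_{jk}\le H(\nu|\mu_h)+H(\nu'|\mu_h). \tag{3}
$$

The proof is a diamagnetic inequality, in the sense of [10], applied to Ginibre's duplicate variables [11].

*Proof.* Let $\xi_j^\pm=(z_j\pm\zeta z_j')/\sqrt2$. For angles $a=(a^\pm_{jk})$ define

$$
S_a=\sum_{0\le j<k}J_{jk}\sum_\pm\operatorname{Re}\big(e^{-ia^\pm_{jk}}\,\overline{\xi_j^\pm}\,\xi_k^\pm\big).
$$

The density of $\mu_h\otimes\mu_h$ is proportional to $e^{S_0}$. Substitute $z_j=e^{i(x_j+t_j)}$ and $\zeta z_j'=e^{i(x_j-t_j)}$, which preserves the uniform measure. Then

$$
S_a=\sum_{0\le j<k}2J_{jk}\big[\cos t_j\cos t_k\cos(x_k-x_j-a^+_{jk})+\sin t_j\sin t_k\cos(x_k-x_j-a^-_{jk})\big].
$$

Here $t_0\in\{0,\pi/4\}$, and after a common translation of the $x_j$ we may take $x_0=0$.

Expand $e^{S_a}$ in a power series. Each term is a product of a nonnegative constant, a monomial in the $\cos t_j$ and $\sin t_j$, a character in $x$, and a factor of modulus one that equals $1$ at $a=0$. The monomials and the characters have nonnegative integrals. Hence $\int e^{S_a}\le\int e^{S_0}$, that is, $E_{\mu_h\otimes\mu_h}e^{S_a-S_0}\le1$.

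The Gibbs variational principle now gives $E_{\nu\otimes\nu'}(S_a-S_0)\le H(\nu|\mu_h)+H(\nu'|\mu_h)$. Choose $a^\pm_{jk}=\arg c^\pm_{jk}$. ∎

To use this, let $\nu'$ be invariant under $\phi\mapsto-\phi$. Put $r_j=Ez_j'\in\mathbb R$ and $p_j=Ez_j$. We have $(\operatorname{Im}c)^2\le2|c|(|c|-\operatorname{Re}c)$ for every complex $c$, and $|c_{jk}^+|+|c_{jk}^-|\le2$. Computing $\operatorname{Im}(c^+_{jk}-c^-_{jk})$ gives

$$
\big(\operatorname{Im}[\bar\zeta(r_jp_k-r_kp_j)]\big)^2\le4q_{jk}. \tag{4}
$$

For $\zeta=1$, computing $2\operatorname{Im}c^-_{jk}$ gives

$$
\big(E\sin(\phi_k-\phi_j)-\operatorname{Im}(r_jp_k-r_kp_j)\big)^2\le8\,|c^-_{jk}|\,q_{jk}. \tag{5}
$$

In our application both $|c^-_{jk}|$ and $q_{jk}$ are small. This product structure is what allows the closure to hold over long times.

### Macroscopic Model

Fix $A,T\ge1$ and let $0<\varepsilon\le1$. We call a smooth profile $\psi(t)\in\mathbb R^N$ *slow* if, for all $j$ and $0\le t\le T/\varepsilon$,

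$$
\begin{gathered}
|\dot\psi_j|\le A\varepsilon,\qquad|\ddot\psi_j|\le A\varepsilon^2,\\
\sum_kJ_{jk}|e^{i\psi_k}-e^{i\psi_j}|^2\le A\varepsilon,\qquad\sum_kJ_{jk}(\dot\psi_k-\dot\psi_j)^2\le A\varepsilon^3 .
\end{gathered}\tag{6}
$$

This is the network form of smoothness under diffusive scaling. Distant parts of the network may have entirely different phases.

We call the initial state *prepared* if $\phi(0)-\psi(0)$ has law $\mu_\varepsilon$. The network has then settled under a weak cue, which fixes its overall phase, and has been shifted by the initial profile.

Suppose first that $J=\beta P$, where the rows of $P$ sum to one and $\beta>2$. On a regular graph this is the sinusoidal network model of [2] with $\beta=K/D$, and $\beta=2$ is the mean-field threshold. Let $R\in(0,1)$ solve $R=I_1(\beta R)/I_0(\beta R)$, where the $I_m$ are modified Bessel functions. Set

$$
R_m=\frac{I_m(\beta R)}{I_0(\beta R)},\qquad\Lambda=I_0(\beta R)^2,\qquad\kappa=\frac{\Lambda}{\Lambda-1}.
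$$

Let $F_j=F_j(\phi_j,t)=\sum_mF_{j,m}(t)e^{im\phi_j}$, with natural frequency $\omega_j=F_{j,0}$. The macroscopic model is

$$
\dot\psi_j=\omega_j+\kappa\Big[\sum_{m\ne0}R_mF_{j,m}e^{im\psi_j}+R^2\sum_kJ_{jk}\sin(\psi_k-\psi_j)\Big]. \tag{7}
$$

Let $L^\dagger$ be the pseudoinverse of $L=I-P$. The geometry of the network enters the error only through

$$
\eta=\max_{j,k}P_{jk}+\max_j\,(PL^\dagger P)_{jj}. \tag{8}
$$

**Theorem 2.** *Let $J=\beta P$ as above. Assume $|F_j|,|\partial_\phi F_j|\le A\varepsilon$ and $|\partial_tF_j|\le A\varepsilon^2$. Let $\psi$ be a slow solution of (7), and let $\phi$ solve (1) from the prepared state. Put*

$$
\delta=\eta+\varepsilon+(N\varepsilon)^{-1/2}.
$$

*Then for every $m\ge1$,*

$$
\varepsilon\int_0^{T/\varepsilon}\frac1N\sum_jE\Big|\sum_kP_{jk}\big(e^{im\phi_k}-R_me^{im\psi_k}\big)\Big|^2dt\le C\delta, \tag{9}
$$

*where $C$ depends only on $\beta,A,T$. This remains true if smooth drifts $f_j$ with $|f_j|\le A\varepsilon^{3/2}$ are added to (1) alone.*

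The inner sum compares the Daido order parameter of the neighborhood of $j$ with its predicted value. By convexity the same bound holds for the global error $Z_m-R_mN^{-1}\sum_ke^{im\psi_k}$. On a $d$-regular graph with spectral gap $\lambda$ we have $\eta\le(1+1/\lambda)/d$, but we will see that a gap is not needed.

If all oscillators receive the same drive, (7) has solutions with all $\psi_j$ equal. These are automatically slow, after enlarging $A$. The whole network then satisfies $Z_m\approx R_me^{im\psi}$ with one scalar equation for $\psi$.

For all-to-all coupling this scalar equation is known [3]. Spatial phase equations have been derived formally from the mean-field Fokker–Planck equation [12]. The content of Theorem 2 is that the finite-degree stochastic network obeys (7), with no relation required between its degree and $N$ or $\varepsilon$.

### Sparse and Irregular Networks

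At strong coupling we can drop the assumption on row sums and allow small degrees. The drive may also depend on all the phases. It can therefore contain weak directed couplings, phase lags and higher harmonics.

Let $\mathcal L$ be the Laplacian of $J$, defined by $x^{\mathsf T}\mathcal Lx=\sum_{j<k}J_{jk}(x_j-x_k)^2$.

**Theorem 3.** *Let $J$ be any network as in (1). Assume $|F_j(\phi,t)|\le A\varepsilon$ and*

$$
\sum_j|F_j(\phi,t)-F_j(\phi',t)|^2\le A\varepsilon^2\sum_j|e^{i\phi_j}-e^{i\phi'_j}|^2 .
$$

*Let $\psi$ be a slow solution of the noise-free equation $\dot\psi=b(\psi)+F(\psi,t)$, and let $\phi$ solve (1) from the prepared state. Define $\delta$ as in Theorem 2, with $\eta=\max_j\mathcal L^\dagger_{jj}$. Then*

$$
\sup_{t\le T/\varepsilon}\frac1N\sum_jE\big|e^{i\phi_j}-e^{i\psi_j}\big|^2\le C\delta,
$$

*where $C$ depends only on $A,T$.*

Here $\eta$ is the largest phase variance that linear theory attributes to the noise. The spectral formula of [2] sums variances of this kind. If each edge has coupling $\beta$ and the random walk has spectral gap $\lambda$, then $\eta\le2/(\beta\lambda)$ for any degree sequence.

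### Spatial Heterogeneity

Tissues are spatial networks, and their spectral gap vanishes as they grow. Place the oscillators on $(\mathbb Z/n\mathbb Z)^3$, and couple each one equally to the $d=(2\ell+1)^3-1$ others within sup-norm distance $\ell$. Set

$$
\varepsilon=\frac1{6n^2}\sum_kP_{jk}|k-j|^2,\qquad F_j(\phi,t)=\varepsilon\,\mathsf F(j/n,\phi,\varepsilon t),
$$

where $\mathsf F(x,\phi,\tau)=\sum_m\mathsf F_m(x,\tau)e^{im\phi}$ is smooth. This allows regional differences in both frequency and light input.

**Corollary 4.** *Let $\beta>2$, and let $\Psi$ be a smooth solution on the unit torus of*

$$
\partial_\tau\Psi=\mathsf F_0+\kappa\sum_{m\ne0}R_m\mathsf F_me^{im\Psi}+\kappa\beta R^2\,\nabla^2\Psi .
$$

*Start (1) from the prepared state with $\psi_j(0)=\Psi(j/n,0)$. Then for each fixed $\ell$ and $m$,*

$$
\limsup_{n\to\infty}\int_0^TE\Big|Z_m(\tau/\varepsilon)-R_m\int e^{im\Psi(x,\tau)}dx\Big|^2d\tau\le\frac Cd,
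$$

*where $C$ depends only on $\beta,\mathsf F,\Psi,T$.*

The microscopic time here is of order $n^2$, while the degree and the noise are fixed.

### Relation to the $m^2$ Ansatz

In (7) the $m$th harmonic of the drive acts with gain $\kappa R_m$. At strong coupling, Bessel asymptotics give, for fixed $m\ge1$,

$$
\kappa R_m=1-m^2(1-R)+O\big((1-R)^2\big).
$$

A moment closure in the equation for $Z_1$ gives the gain $(|Z_{m-1}|+|Z_{m+1}|)/(2R)$. With the $m^2$ ansatz this is $R^{m^2}\cosh(2m\log R)$, which agrees to first order. With the Ott–Antonsen ansatz it is $1-(m-1)(1-R)+O((1-R)^2)$, which does not.

For constant frequencies and no forcing, linearizing the locked states of (7) gives $\psi=L^\dagger\omega/(\kappa R^2\beta)$. This is the formula of [2] with the coupling multiplied by $\kappa R^2$. The factor tends to $1$ at strong coupling and to $1/2$ at the threshold.

## Discussion

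We have shown that a weakly driven noisy network follows a deterministic phase model, with an error that does not grow with its size. Linear theory supplies the small parameter $\eta$, but the dynamics is never linearized and individual oscillators are free to slip. The factor $\kappa$ records the effect of these slips.

The results have several limits. The frequency differences and the forcing are weak compared with the noise, and the strong part of the coupling is symmetric and sinusoidal. The initial state is prepared, so we do not treat amplitude transients or the onset of synchrony from incoherence. The macroscopic time $T$ is fixed, and the macroscopic solution must be slow, which excludes vortices and sharp bottlenecks. At fixed degree and coupling the error bound does not tend to zero. Frequency heterogeneity of order one on such networks is not covered by our method.

## Methods

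We prove Theorems 2 and 3 together, setting $R=1$ in Theorem 3. The scheme is Yau's relative entropy method [13], used with a modulated free energy as in [14]. The additional input is Theorem 1.

Constants $C$ depend only on the parameters named in the theorems. The quantities to be estimated are bounded, so we may assume that $\delta$ is smaller than a suitable constant.

We use the classical fact that $\Phi=I_1/I_0$ is increasing and strictly concave on $[0,\infty)$, with $\Phi'(0)=1/2$ (see [15]). In particular $\beta\Phi'(\beta R)<1$ in the setting of Theorem 2.

### The prepared state

We need an auxiliary equilibrium estimate. On reflection-positive lattices, estimates of this type follow from infrared bounds [8, 16].

**Lemma 5.** *Let $r_j=E_{\mu_\varepsilon}z_j$. Then $|r_j-R|\le C\delta$ for all $j$, and $H(\mu_\varepsilon|\mu)\le CN\varepsilon\delta$. In the setting of Theorem 2, also $E_{\mu_\varepsilon}|(Pz)_j-R|^2\le C\delta$.*

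*Proof.* Let $h\ge\varepsilon\delta$, so that $1/(Nh)\le\delta$. In this proof write $r_j=r_j(h)=E_{\mu_h}z_j$, with minimum $r_-$ and maximum $r_+$ over $j\ge1$. Suppose for now that $r_-\ge R/2$.

For $x\in\mathbb R^N$ let $X=\sum_jx_j\operatorname{Im}[\bar\zeta(z_j/r_j-1)]$. Apply (3) and (4) with $\nu'=\mu_h$ and $\nu=(1+tX)\mu_h$, for small $t>0$. The vector $\sigma_j=\operatorname{Im}[\bar\zeta(p_j/r_j-1)]$ vanishes at node $0$ and satisfies

$$
r_-^4\,\sigma^{\mathsf T}(\mathcal L+h)\sigma\le4H(\nu|\mu_h)\le4t^2\operatorname{Var}X,\qquad x\cdot\sigma=t\operatorname{Var}X .
$$

Cauchy–Schwarz gives $\operatorname{Var}X\le Cx^{\mathsf T}(\mathcal L+h)^{-1}x$. Add the two choices of $\zeta$ and replace $x_j$ by $r_jx_j$. Since $(\mathcal L+h)^{-1}$ has nonnegative entries,

$$
\operatorname{Var}\Big(\sum_jx_jz_j\Big)\le C\,x^{\mathsf T}(\mathcal L+h)^{-1}x\le C\big(x^{\mathsf T}\mathcal L^\dagger x+\delta\big) \tag{10}
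$$

for every probability vector $x$.

In Theorem 3, (10) gives $1-r_j^2\le C\delta$.

In Theorem 2, it gives $\operatorname{Var}(Pz)_j\le C\delta$. Given the other phases, $z_j$ has a von Mises law with field $\beta(Pz)_j+h$. Its mean has bounded second derivatives in the field, so

$$
|r_j-\Phi(\beta(Pr)_j+h)|\le C\delta .
$$

Thus $r_-\ge\Phi(\beta r_-)-C\delta$ and $r_+\le\Phi(\beta r_++h)+C\delta$. Strict concavity yields $r_-\ge R-C\delta$ and $r_+\le R+C(\delta+h)$.

In both settings, $r_-\ge R/2$ therefore implies $r_-\ge R-C\delta>R/2$. Since $r_-$ is continuous in $h$ and tends to $1$ as $h\to\infty$, these bounds hold for all $h\ge\varepsilon\delta$. Finally,

$$
H(\mu_\varepsilon|\mu)=\int_0^\varepsilon\sum_j\big(r_j(\varepsilon)-r_j(h)\big)\,dh\le CN\varepsilon\delta,
$$

by splitting the integral at $h=\varepsilon\delta$. ∎

From now on $r_j$ refers to $h=\varepsilon$. The law $\nu$ of $\phi(t)$ has a smooth positive density. We write

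$$
\begin{gathered}
\theta=\phi-\psi,\qquad y_j=e^{i\theta_j},\qquad p_j=Ey_j,\qquad\sigma_j=\operatorname{Im}p_j/r_j,\\
\alpha_{jk}=\psi_k-\psi_j,\qquad u=\nabla\log\frac{d\nu}{d\mu},\qquad v=F+f-u,
\end{gathered}
$$

with $f=0$ in Theorem 3. The Fokker–Planck equation says that $\nu$ is transported by the velocity field $v$. Hence, for smooth $X(\phi,t)$,

$$
\frac d{dt}EX=E[\partial_tX+v\cdot\nabla X],\qquad\frac d{dt}H(\nu|\mu)=E[u\cdot v],\qquad Eu=-Eb(\phi). \tag{11}
$$

### Local equilibrium

This subsection concerns Theorem 2. Let $\rho(\theta)=e^{\beta R\cos\theta}/I_0(\beta R)$, a density with respect to $d\theta/2\pi$, and write $\langle\cdot\rangle$ for its averages. Define

$$
\begin{gathered}
M_j=\sum_kP_{jk}e^{i(\phi_k-\psi_j)},\qquad Q_j=E|M_j-R|^2,\qquad a_j=E\operatorname{Re}M_j-R,\\
\iota_j=(Eu_j^2)^{1/2},\qquad\Delta_j=Q_j+\iota_j+|a_j|+\delta .
\end{gathered}
$$

Under $\mu$, the conditional density of $\theta_j$ given the other phases is

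$$
\rho_j=e^{\beta\operatorname{Re}(M_j\bar y_j)}/I_0(\beta|M_j|).
$$

It lies between $e^{-2\beta}$ and $e^{2\beta}$. Let $\Pi_j$ denote the corresponding conditional average.

For bounded smooth $X$, the equation $\partial_j(\rho_jY)=\rho_j(X-\Pi_jX)$ has a periodic solution with $|Y|\le C\|X\|_\infty$. Integration by parts gives $E[X-\Pi_jX]=-E[Yu_j]$, so

$$
|E[X-\Pi_jX]|\le C\|X\|_\infty\,\iota_j. \tag{12}
$$

**Lemma 6.** *Let $\nu$ be any law with a smooth positive density, and let $\psi$ satisfy the third bound in (6). For smooth periodic $g$, all $m$ and $j\ne k$,*

$$
\big|Eg(\theta_j)-\langle g\rangle-\langle g'\rangle\sigma_j\big|\le C\|g\|_\infty\Delta_j, \tag{13}
$$

$$
\big|E\,\overline{(y_j^m-R_m)}\,(y_k^m-R_m)\big|\le C(\Delta_j+\Delta_k), \tag{14}
$$

$$
\sum_j\Delta_j\le C\sum_j(Q_j+\iota_j+\delta). \tag{15}
$$

*Proof.* The average $\Pi_jg(\theta_j)$ is a function of $M_j$ with $C^2$ norm at most $C\|g\|_\infty$. Expand it at $M_j=R$, and use (12) and the identity $\beta R\langle g\sin\rangle=\langle g'\rangle$. This gives

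$$
Eg(\theta_j)=\langle g\rangle+\beta\langle g\,(\cos-R)\rangle a_j+\frac{\langle g'\rangle}RE\operatorname{Im}M_j+O\big(\|g\|_\infty(Q_j+\iota_j)\big).
$$

The cases $g=\sin$ and $g=\cos$ read

$$
\operatorname{Im}p_j=E\operatorname{Im}M_j+O(Q_j+\iota_j),\qquad\operatorname{Re}p_j-R=\beta\Phi'(\beta R)\,a_j+O(Q_j+\iota_j).
$$

The first of these, with $|r_j-R|\le C\delta$, proves (13). Since $|p_j|\le1$, it also gives $(\operatorname{Im}p_j)^2\le C(Q_j+\iota_j)$.

Next, $a_j=\sum_kP_{jk}(\operatorname{Re}(e^{i\alpha_{jk}}p_k)-R)$, and

$$
|\operatorname{Re}(e^{i\alpha}p_k)-\operatorname{Re}p_k|\le|e^{i\alpha}-1|^2+(\operatorname{Im}p_k)^2 .
$$

The columns of $P$ sum to one, so

$$
\sum_j|a_j|\le\beta\Phi'(\beta R)\sum_j|a_j|+C\sum_j(Q_j+\iota_j+\varepsilon).
$$

This proves (15).

For (14), let $g_j=\Pi_jy_j^m-R_m$. This is a Lipschitz function of $M_j$, uniformly in $m$, and it vanishes at $M_j=R$. By (12), we may replace $y_j^m-R_m$ by $g_j$ at cost $C\iota_j$. Changing $\phi_k$ changes $g_j$ by at most $CP_{jk}$. A second use of (12) therefore replaces $y_k^m-R_m$ by $g_k$ at cost $C(\iota_k+P_{jk})$. Finally $E|g_jg_k|\le C(Q_j+Q_k)$ and $P_{jk}\le\delta$. ∎

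### Decomposition of the drive

We split the drive into a rigid motion, a slip, a gradient and a remainder:

$$
F_j+f_j=\dot\psi_j+V_j+\chi_j'(\theta_j,t)+e_j . \tag{16}
$$

Here $\chi_j$ is periodic, a prime means $\partial_\theta$, and (16) defines $e_j$. Set

$$
\tilde v=v-\dot\psi-V,\qquad\|\tilde v\|^2=E\sum_j\tilde v_j^2,\qquad B_j(t)=b_j(\psi(t)),
$$

and write $Q=\sum_jQ_j$ and $\Delta=\sum_j\Delta_j$. We choose $V$, $\chi$ and a function $\mathcal S(t)\ge0$ so that the following hold.

* **(a)** $|\operatorname{Re}p_j-R|\le C\Delta_j$, and $|E\overline{(y_j-R)}(y_k-R)|\le C(\Delta_j+\Delta_k)$ for $j\neq k$.
* **(b)** $|E\chi_j+R^2B_j\sigma_j|\le C\varepsilon\Delta_j$ and $|E\partial_t\chi_j+R^2\dot B_j\sigma_j|\le C\varepsilon^2\Delta_j$.
* **(c)** $E[u_jV_j]=0$, $\;|E[\chi_j'V_j]|\le C\varepsilon^2\Delta_j$ and $E\sum_je_j^2\le C\varepsilon^2\Delta$.
* **(d)** $\dot Q\le2\sqrt Q\,\|\tilde v\|+C\varepsilon\Delta$.
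* **(e)** $\Delta\le C(Q+\mathcal S)$ and $\varepsilon\int_0^{T/\varepsilon}\mathcal S\,dt\le CN\delta$.
* **(f)** At $t=0$ we have $Q\le CN\delta$, and (a) and (b) hold with each $\Delta_j$ replaced by $\delta$.

*The choice for Theorem 3.* Take

$$
V=0,\qquad\chi_j=-B_j\sin\theta/r_j,\qquad Q_j=E|y_j-1|^2,\qquad\Delta_j=Q_j+\delta,\qquad\mathcal S=N\delta .
$$

Property (a) follows from $1-\operatorname{Re}p_j=Q_j/2$ and Cauchy–Schwarz. The left sides in (b) vanish. For (c), note that $|B_j|\le2A\varepsilon$ and

$$
e_j=F_j(\phi,t)-F_j(\psi,t)+B_j(\cos\theta_j/r_j-1).
$$

Property (d) follows from $\dot Q=2E\sum_j\tilde v_j\sin\theta_j$. Property (e) is immediate, and (f) follows from Lemma 5.

*The choice for Theorem 2.* Keep $Q_j$ and $\Delta_j$ from the previous subsection. Take

$$
s_j=\frac{\omega_j-\dot\psi_j}\Lambda,\qquad V_j=\frac{s_j}{\rho_j},\qquad\chi_j'(\theta)=F_j(\psi_j+\theta,t)-\dot\psi_j-\frac{s_j}{\rho(\theta)},\qquad\langle\chi_j\rangle=0 .
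$$

Since $\int\rho^{-1}d\theta/2\pi=\Lambda$, the function $\chi_j$ is periodic. The macroscopic equation (7) is exactly the statement

$$
\langle\chi_j'\rangle=-R^2B_j .
$$

The hypotheses give $|s_j|,|\chi_j|,|\chi_j'|\le C\varepsilon$ and $|\partial_t\chi_j|\le C\varepsilon^2$. So (a) and (b) follow from (13) and (14).

For (c), the density of $\mu$ divided by $\rho_j$ does not depend on $\phi_j$. This gives $E[u_jV_j]=0$. Also

$$
\Pi_j(V_j\,\partial_jX)=0\quad\text{for every smooth periodic }X. \tag{17}
$$

Together with (12), this bounds $E[\chi_j'V_j]$. The remainder $e_j=s_j(1/\rho-1/\rho_j)+f_j$ satisfies $|e_j|\le C\varepsilon|M_j-R|+A\varepsilon^{3/2}$.

For (d), let $X_j=|M_j-R|^2$, so that $|\partial_kX_j|\le2P_{jk}|M_j-R|$. By (11),

$$
\dot Q=\sum_{j,k}E\big[\partial_kX_j\,(\tilde v_k+V_k+\dot\alpha_{jk})\big].
$$

By Cauchy–Schwarz, the first and third contributions are at most $2\sqrt Q\|\tilde v\|$ and $C\sqrt{QN\varepsilon^3}\le C\varepsilon\Delta$. By (17) and (12), the second is at most $C\varepsilon\sum_k\iota_k$.

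For (f), apply Lemma 6 to $\nu=\mu_\varepsilon$ with the zero profile. In that case $\iota_j\le\varepsilon$, and so $\Delta_j\le C\delta$ by Lemma 5. Since $\theta(0)$ has law $\mu_\varepsilon$, this gives (a) and (b) at $t=0$ with $\delta$ in place of $\Delta_j$. Moreover $|M_j-(Py)_j|^2\le C\varepsilon$, so $Q(0)\le CN\delta$.

For (e), take $\mathcal S=\sum_j\iota_j+N\delta$ and use (15). By (11),

$$
\frac d{dt}H(\nu|\mu)\le-\frac12\sum_j\iota_j^2+CN\varepsilon^2 .
$$

The symmetry of $\mu_\varepsilon$ gives $H(\nu|\mu)\le H(\mu_\varepsilon|\mu)+U(\psi(0))\le CN\varepsilon$ at $t=0$; see (20) below. Hence $\int_0^{T/\varepsilon}\sum_j\iota_j^2\,dt\le CN\varepsilon$. Cauchy–Schwarz gives $\int_0^{T/\varepsilon}\sum_j\iota_j\,dt\le CN$, which proves (e) because $\varepsilon\le\delta$.

### Proof of Theorems 2 and 3

Let $\mathcal H$ be the relative entropy of the law of $\theta$ with respect to $\mu$. Put

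$$
G_{jk}=E\,\bar y_jy_k,\qquad w_{jk}=\operatorname{Im}G_{jk}-R^2(\sigma_k-\sigma_j).
$$

Thus $w_{jk}$ is the closure error on an edge. Sums containing $J$ run over $j<k$, and we drop edge indices where possible. Property (a) gives

$$
|\operatorname{Re}G_{jk}-R^2|\le C(\Delta_j+\Delta_k). \tag{18}
$$

*Step 1: the closure error.* Apply Theorem 1 with $h=0$ and $\zeta=1$ to the law of $\theta$ and to $\mu_\varepsilon$. By Lemma 5 and $\Delta\ge N\delta$,

$$
\sum Jq\le\mathcal H+C\varepsilon\Delta .
$$

Write $y_j-z_j'=(y_j-R)-(z_j'-R)$ and expand $c^-_{jk}$. Properties (a) and (f), with $|r_j-R|\le C\delta$, give $|c^-_{jk}|\le C(\Delta_j+\Delta_k)$. Now

$$
w_{jk}=\big[\operatorname{Im}G_{jk}-r_jr_k(\sigma_k-\sigma_j)\big]+(r_jr_k-R^2)(\sigma_k-\sigma_j).
$$

Inequality (5) bounds the first term and (4) bounds the second. Hence $w_{jk}^2\le C(\Delta_j+\Delta_k)q_{jk}$. By Cauchy–Schwarz,

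$$
\Big|\sum J\,g\,w\Big|\le C\sqrt{\varepsilon\Delta\,(\mathcal H+\varepsilon\Delta)} \tag{19}
$$

for every edge function $g$ with $\max_j\sum_kJ_{jk}g_{jk}^2\le A\varepsilon$.

*Step 2: the modulated free energy.* Define

$$
\mathcal G=H(\nu|\mu)-\sum_jE\chi_j-R^2U(\psi).
$$

Translation preserves differential entropy, so

$$
H(\nu|\mu)=\mathcal H+\sum J\big[(1-\cos\alpha)\operatorname{Re}G+\sin\alpha\operatorname{Im}G\big]. \tag{20}
$$

For every vector $x$ we have

$$
x\cdot b(\phi)=-\sum J_{jk}(x_k-x_j)\sin(\phi_k-\phi_j). \tag{21}
$$

With (b), these identities give

$$
\mathcal G=\mathcal H+\sum J(1-\cos\alpha)(\operatorname{Re}G-R^2)+\sum J\,w\sin\alpha+O(\varepsilon\Delta).
$$

By (6), (18) and (19), we obtain $\mathcal G\ge\frac12\mathcal H-C\varepsilon\Delta$. Property (e) then gives a constant $C_0$ with

$$
\mathcal H\le2\mathcal G+C_0\varepsilon(Q+\mathcal S). \tag{22}
$$

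At $t=0$ we have $w=0$ by symmetry. The same expansion, with (f) and Lemma 5, gives $\mathcal G(0)\le CN\varepsilon\delta$.

*Step 3: its time derivative.* By (16), $u=\chi'+e-\tilde v$. Using (11) and $E[u\cdot V]=0$,

$$
\dot{\mathcal G}=-\|\tilde v\|^2+E[e\cdot\tilde v]-E[\chi'\cdot V]-\dot\psi\cdot\big(Eb(\phi)-R^2B\big)-\sum_jE\partial_t\chi_j .
$$

By (21) and (b), the last two terms together equal

$$
\sum J\,\dot\alpha\,\big[(\operatorname{Re}G-R^2)\sin\alpha+w\cos\alpha\big]+O(\varepsilon^2\Delta).
$$

Since $\sum_kJ_{jk}|\dot\alpha_{jk}\sin\alpha_{jk}|\le A\varepsilon^2$, the first part of this sum is $O(\varepsilon^2\Delta)$ by (18). For the second part use (19) with $g=\varepsilon^{-1}\dot\alpha\cos\alpha$. Combining these bounds with (c),

$$
\dot{\mathcal G}\le-\tfrac12\|\tilde v\|^2+C\varepsilon(\mathcal H+\varepsilon\Delta). \tag{23}
$$

*Step 4: conclusion.* Let $\mathcal Y=2\mathcal G+(C_0+1)\varepsilon Q$. Then $\mathcal Y(0)\le CN\varepsilon\delta$, and (22) gives

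$$
\mathcal H+\varepsilon Q\le\mathcal Y+C_0\varepsilon\mathcal S. \tag{24}
$$

Property (d) implies $(C_0+1)\varepsilon\dot Q\le\|\tilde v\|^2+C\varepsilon^2\Delta$. Adding twice (23), and using (e) and (24), we find

$$
\dot{\mathcal Y}\le C_1\varepsilon\,\mathcal Y+C_2\varepsilon^2\mathcal S .
$$

The growth rate is of order $\varepsilon$. Gronwall's inequality and (e) give $\mathcal Y\le CN\varepsilon\delta$ on $[0,T/\varepsilon]$. By (24),

$$
Q\le C(N\delta+\mathcal S).
$$

In Theorem 3 we have $\mathcal S=N\delta$, and this is the claim.

In Theorem 2, property (e) now gives $\varepsilon\int_0^{T/\varepsilon}\Delta\,dt\le CN\delta$. Expanding the square in (9) and using (14),

$$
E\Big|\sum_kP_{jk}e^{im\psi_k}(y_k^m-R_m)\Big|^2\le4\sum_kP_{jk}^2+C\sum_kP_{jk}\Delta_k .
$$

The sum over $j$ is at most $C\Delta$, which proves (9). ∎

### Proof of Corollary 4

The Fourier symbol of the box average satisfies the standard bound $1-\hat P(\xi)\ge c\min(1,\ell^2|\xi|^2)$ on $[-\pi,\pi]^3$. We have

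$$
(PL^\dagger P)_{jj}=\frac1{n^3}\sum_{\xi\ne0}\frac{\hat P(\xi)^2}{1-\hat P(\xi)} .
$$

By Parseval's identity, the modes with $\ell|\xi|>1$ contribute at most $C/d$. The others contribute at most $Cn^{-3}\sum_{0<|\xi|\le1/\ell}(\ell|\xi|)^{-2}\le C\ell^{-3}$. So $\eta\le C/d$. Since $\varepsilon\asymp\ell^2/n^2$, we have $\varepsilon\to0$ and $N\varepsilon\to\infty$, and therefore $\limsup_n\delta\le C/d$.

Put $\psi_j(t)=\Psi(j/n,\varepsilon t)$. This profile is slow, with $A$ independent of $\ell$ and $n$. Taylor expansion and the symmetry of the box give

$$
b_j(\psi)=\beta\varepsilon\nabla^2\Psi+O(\varepsilon^2),
$$

and the remainder has time derivative $O(\varepsilon^3)$. Hence $\psi$ solves (7) exactly for a drive $F_j-f_j(t)$, where $f_j=O(\varepsilon^2)$ and $\dot f_j=O(\varepsilon^3)$.

Apply Theorem 2 to this drive, with $f_j$ as the added drift. The corollary follows because $N^{-1}\sum_je^{im\psi_j}$ converges to $\int e^{im\Psi}dx$ uniformly in $\tau\le T$. ∎
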